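# Counting the clusters of a sparse block Markov chain without trimming: how far the rank can be overestimated

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of clusters of a Block Markov Chain (BMC) can be estimated by forming a rank-$r$ approximation of the transition counts and then counting dense neighborhoods. Existing guarantees for short paths trim the most visited states and use an accurate rank. We determine, up to a factor $n^{o(1)}$, how large $r$ may be when nothing is trimmed.

We consider $n$ states, $K\ge2$ clusters of linear size, a fixed positive cluster transition matrix of full rank, and a stationary path of length $n(\ln n)^\beta$. The neighborhoods have their usual tuning. For $1/2\le\beta<1$, the procedure finds $K$ and classifies almost all states correctly whenever $K\le r\le n^{1-\beta-\epsilon}$. It finds no cluster at all when $r\ge n^{1-\beta+\epsilon}$. For $0<\beta<1/2$ it fails in both ranges. The proof rests on matching bounds for the surplus singular vectors: for $1/2\le\beta<1$ and $r=n^\kappa$, $0<\kappa<1$, their squared contribution at a typical state is $(r/n)^{1/\beta+o(1)}$.

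## 1 Introduction

In a BMC the states are divided into $K$ clusters, and the probability of a transition depends only on the clusters of its two endpoints. Sanders, Proutière and Yun [3] showed how to recover the clusters from a path of length $T_n=\omega(n)$ when $K$ is known.

Cronk [1] treats unknown $K$ in two stages. The first stage trims the most visited states and counts the large singular values of the remaining count matrix, which gives an estimate $\hat K^{\rm pre}$. The second stage counts dense neighborhoods in the approximation of rank $\hat K^{\rm pre}$, which gives $\hat K^{\rm post}$.

The second stage is included because the first is unreliable. In the simulations of [1, Section 4.2.2] with $T_n=n(\ln n)^{1/2}$, the estimate $\hat K^{\rm pre}$ grows with $n$. Yet the analysis of the second stage in [1] starts from the bound $\hat K^{\rm pre}\le K+1$. It does not tell us how large an overestimate the second stage can repair.

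### 1.1 Focus of this paper

We ask two questions about the sparse regime $T_n=n(\ln n)^\beta$, $0<\beta<1$.

- Does the conclusion of [1, Theorem 1] survive without trimming and without an accurate rank?
- If so, at what rank does it break down?

Under the assumptions of Section 2.1 and the tuning (2), the untrimmed algorithm gives the following output with high probability.

| | $K\le r\le n^{1-\beta-\epsilon}$ | $r\ge n^{1-\beta+\epsilon}$ |
|---|---|---|
| $1/2\le\beta<1$ | $\hat K^{\rm post}=K$ | $\hat K^{\rm post}=0$ |
| $0<\beta<1/2$ | $\hat K^{\rm post}=1$ | $\hat K^{\rm post}=0$ |

At $T_n=n(\ln n)^{1/2}$, nearly $\sqrt n$ surplus singular vectors are therefore harmless. As $\beta$ increases from $1/2$ to $1$, the tolerance *decreases*, although the path gets longer.

The negative results concern this algorithm and are not information-theoretic. We do not treat large ranks for the trimmed matrix.

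### 1.2 Methodology

The following heuristic explains the exponent. Let $d=T_n/n$. The $r$ leading noise singular vectors are concentrated around the roughly $r$ most visited states, which we call hubs. Each step away from a hub divides the squared entries by about $\ln n=d^{1/\beta}$. A typical state is at distance $j$ from the nearest hub, where $rd^j\approx n$. It should thus receive squared noise $d^{-j/\beta}=(r/n)^{1/\beta}$. The squared distance between clusters is $d^2/n$, and the two quantities meet at $r=n^{1-\beta+o(1)}$.

For the upper bound we prove decay in a metric in which edges at frequently visited states have length zero. For the lower bound we construct positive approximate eigenvectors on overlapping trees that cover almost all states. Neither argument needs a gap between consecutive noise singular values.

### 1.3 Related work

#### 1.3.1 Clustering in BMCs

The two-stage design comes from Yun and Proutière [5]. Van Vuren, Cronk and Sanders [2] develop [1] and prove consistency for a range of tunings. Their theorem uses the trimmed matrix and a rank that equals the true rank with high probability. They study other embedding dimensions numerically. Applied at rank $r$, the Frobenius norm argument of [1, Lemma 1] bounds the squared error by $O_{\mathbb P}(rd)$, against a squared signal of order $d^2$. This is informative only for $r=o(d)$, which here is less than $\ln n$.

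#### 1.3.2 Overestimated embedding dimensions

Fishkind et al. [6] cluster a stochastic block model given only an upper bound on its rank. Taing and Levin [7] bound the error of an oversized embedding in weighted networks by proving that the surplus eigenvectors are delocalized. In our regime these vectors are localized, and their contribution at a typical state is polynomially smaller than their average contribution.

#### 1.3.3 Spectra of sparse random graphs

The relation between large degrees and extreme eigenvalues is established in [8, 9], and Lemma 4 adapts it to BMCs. Alt, Ducatez and Knowles [10, 11] prove localization results for Erdős–Rényi graphs. In particular, [11] treats the leading $n^\mu$ eigenvectors for $\mu<1/24$ and proves decay up to radius $\frac16\log_d n$. The rate of decay per step appears in their work, as does the idea of building an approximate eigenvector after deleting the other hubs. Here we need every exponent below one, Markovian dependence, and a lower bound at typical vertices.

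Our decay argument is of Combes–Thomas type [12]. The core in Section 5.4 follows a device of Alon and Kahale [13].

### 1.4 Notation

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $M_{A,B}$ for a submatrix, $M_A=M_{A,A}$, and $\mathbf 1_v$ for a coordinate vector. "With high probability" is abbreviated to whp. Positive constants $c,C$ may change from line to line.

Throughout, $\beta\in(0,1)$ is fixed and

$$L=\ln n,\qquad T=T_n=\lceil nL^\beta\rceil,\qquad d=\frac Tn,\qquad \Delta=\frac{L}{(1-\beta)\ln L}.$$

We always have $d=o(\Delta)$. Moreover, $\sqrt\Delta=o(d)$ if $\beta\ge1/2$, whereas $d=o(\sqrt\Delta)$ if $\beta<1/2$.

## 2 State of the art

### 2.1 Block Markov Chains

We adopt the assumptions of [4]. Fix $K\ge2$, a strictly positive probability vector $\alpha$, and a strictly positive $K\times K$ stochastic matrix $p$ of rank $K$. Let $\pi$ be the stationary distribution of $p$.

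The states $1,\dots,n$ are divided into clusters $\mathcal V_1,\dots,\mathcal V_K$, with $|\mathcal V_k|=\lfloor n\alpha_k\rfloor$ for $k\ge2$. The chain moves from $x\in\mathcal V_k$ to $y\in\mathcal V_l$ with probability $p_{k,l}/|\mathcal V_l|$. We observe a stationary path $X_0,\dots,X_T$ and define

$$\hat N_{x,y}=\sum_{t=0}^{T-1}\mathbb 1[X_t=x,\,X_{t+1}=y],\qquad N_{x,y}=\mathbb E\hat N_{x,y}=\frac{T\pi_kp_{k,l}}{|\mathcal V_k||\mathcal V_l|}.$$

The entries of $N$ are $\Theta(d/n)$. Since $p$ is invertible, $N$ has $K$ nonzero singular values, all $\Theta(d)$, and rows from different clusters are $\Theta(d/\sqrt n)$ apart.

### 2.2 Spectral norm bounds on BMCs

We use the following result of Sanders and Senen-Cerda [4, Theorem 3(b)], valid in this setting for any $T=\omega(n)$. Let $\Gamma^c$ consist of the $\lfloor ne^{-T/n}\rfloor$ states with the largest column sums in $\hat N$. Obtain $\hat N_\Gamma$ by setting their rows and columns to zero. Then

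$$\|\hat N_\Gamma-N\|=O_{\mathbb P}\big(\sqrt{T/n}\big).\tag{1}$$

In this paper trimming occurs only inside the proofs.

## 3 Spectral Clustering Algorithm without trimming

### 3.1 Rank-$r$ approximation

Take any singular value decomposition $\hat N=\sum_i\sigma_iu_i^+(u_i^-)^{\mathsf T}$ with $\sigma_1\ge\dots\ge\sigma_n$. Let $\hat R$ be the sum of its first $r$ terms. State $x$ is represented by

$$\zeta_r(x)=(\hat R_{x,\cdot},\hat R_{\cdot,x})\in\mathbb R^{2n}.$$

The corresponding vector $\bar\zeta(x)=(N_{x,\cdot},N_{\cdot,x})$ depends only on the cluster of $x$.

### 3.2 Counting neighborhoods

The procedure below is [1, Algorithm 3], with trimming omitted and the rank supplied as input.

**Algorithm 1.** The input is $\hat N$, a rank $r$, a radius $h$ and a size $\rho$.

1. Set $\mathcal N_x=\{y:\|\zeta_r(x)-\zeta_r(y)\|\le h\}$ for every state $x$.
2. For $k=1,2,\dots$, choose $x_k^*$ to maximize the size of $\hat{\mathcal V}_k=\mathcal N_{x_k^*}\setminus\bigcup_{l<k}\hat{\mathcal V}_l$.
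3. At the first $k$ with $|\hat{\mathcal V}_k|<\rho$, discard that set, stop, and put $\hat K^{\rm post}=k-1$.
4. If $\hat K^{\rm post}\ge1$, assign each remaining state to its nearest retained center.

Let $\mathcal E$ be the set of misclassified states under the best relabeling. We assume that $h$ and $\rho$ are deterministic and satisfy

$$h=o(d/\sqrt n),\qquad \rho=o(n),\qquad \rho h^2\ge d.\tag{2}$$

This covers the choice $h^2=d^2/(n\ln d)$, $\rho=n\ln d/d$ of [1] and the whole range allowed in [2]. It implies $\rho=\omega(n/d)$ and $nh^2=\omega(d)$.

## 4 Main results

All statements assume the setting of Sections 1.4 and 2.1.

### 4.1 Estimates for $K$

**Theorem 1.** *Assume (2) and fix $0<\epsilon<\min\{\beta,1-\beta\}$. Whp the following hold for Algorithm 1, simultaneously for all ranks in the stated ranges.*

*(a) If $\beta\ge1/2$ and $K\le r\le n^{1-\beta-\epsilon}$, then $\hat K^{\rm post}=K$. Moreover, $|\mathcal E|/n=o_{\mathbb P}(n/T)$ uniformly in these $r$.*

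*(b) If $n^{1-\beta+\epsilon}\le r\le n$, then $\hat K^{\rm post}=0$.*

*(c) If $\beta<1/2$ and $1\le r\le n^{1-\beta-\epsilon}$, then $\hat K^{\rm post}=1$.*

Since the statements are simultaneous, $r$ may depend on the data. This lets us compare the two estimators.

**Corollary 1.** *Assume (2) and $\beta\ge1/2$. Fix $a>0$ and run Algorithm 1 with $r=\hat K^{\rm pre}=\#\{i:\sigma_i^2\ge a\Delta\}$. Whp,*

$$\hat K^{\rm pre}=\begin{cases}K,&a>1,\\ n^{1-a+o(1)},&a<1,\end{cases}\qquad\qquad \hat K^{\rm post}=\begin{cases}K,&a>\beta,\\0,&a<\beta.\end{cases}$$

The second stage thus lowers the critical singular value threshold by exactly the factor $\sqrt\beta$.

For example, take the squared threshold $\frac32\ln n/\ln\ln n$. At $\beta=1/2$ we get $\hat K^{\rm pre}=n^{1/4+o(1)}$ and $\hat K^{\rm post}=K$. On the longer path with $\beta=3/4$, the same threshold gives $\hat K^{\rm post}=0$.

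### 4.2 The surplus singular vectors

Put $s=K$ if $\beta\ge1/2$ and $s=0$ otherwise. For $r\ge s$, define the surplus $\xi_r(x)=\zeta_r(x)-\zeta_s(x)$.

**Theorem 2.** *Fix $\kappa\in(0,1)$ and $\epsilon>0$, and let $r=\lfloor n^\kappa\rfloor$.*

*(a) For some $c>0$, whp all but $n^{1-c}$ states satisfy*
$$\|\xi_r(x)\|^2\le n^{\epsilon}(r/n)^{1/\beta}.$$

*(b) Suppose that $(1-\kappa)(1-\beta)<1/2$. Then the largest set of states in which every pair satisfies*
$$\|\xi_r(x)-\xi_r(y)\|^2\le n^{-\epsilon}(r/n)^{1/\beta}$$
*has size $O_{\mathbb P}(n/d)$.*

The condition in (b) always holds for $\beta\ge1/2$. In that case almost every state has $\|\xi_r(x)\|^2=(r/n)^{1/\beta+o(1)}$. By Lemma 4 below, the average over all states is the much larger $(r/n)^{1+o(1)}$.

## 5 Proofs of the main results

We apply (1) to the whole path and to its first half. After excluding an event of arbitrarily small fixed probability, both bounds hold with a constant. Multiplicative constants below may depend on that probability, but exponents of $n$ do not.

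Let $J=3\log_dn$. We repeatedly use that, uniformly for $0\le j\le J$,

$$C^j=n^{o(1)},\qquad \Delta^j=(d^j)^{1/\beta}\,n^{o(1)}.\tag{3}$$

### 5.1 The transition graph

Let $Z_t$ be the cluster of $X_t$, and let $T_{k,l}$ count the transitions of $Z$ from $k$ to $l$. Since $Z$ is a fixed positive chain, Chebyshev's inequality gives $|T_{k,l}-T\pi_kp_{k,l}|\le T^{2/3}$ whp, and likewise for the first half of the path. All moment calculations below are conditional on such a $Z$. Given $Z$, the $X_t$ are independent and uniform on their clusters.

Let $G$ be the bipartite multigraph with vertices $x^+,x^-$ for each state $x$, and with $\hat N_{x,y}$ edges between $x^+$ and $y^-$. Its adjacency matrix and the unconditional mean of that matrix are

$$H=\begin{pmatrix}0&\hat N\\ \hat N^{\mathsf T}&0\end{pmatrix},\qquad \bar H=\begin{pmatrix}0&N\\ N^{\mathsf T}&0\end{pmatrix}.$$

The vectors $(u_i^+,\pm u_i^-)/\sqrt2$ form an eigenbasis of $H$, with eigenvalues $\pm\sigma_i$. Also $\|\bar H_{A,B}\|\le Cd\sqrt{|A||B|}/n$ for all vertex sets $A,B$.

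Write $\nu(x^+)=\nu(x^-)=\nu(x)$ for the number of visits to $x$. Every vertex $v$ has degree $\nu(v)$ or $\nu(v)-1$. Let $w=\max_k\pi_k/\alpha_k$, and choose $\delta>0$ with $w((1+\delta)\ln(1+\delta)-\delta)=1/2$. Define

$$S_a=\{v:\nu(v)\ge a\Delta\},\qquad W=\{v:\nu(v)\ge(1+\delta)wd\}.$$

For fixed $a>0$ and large $n$ we have $S_a\subseteq W$.

**Lemma 1.** *Whp $|S_a|=n^{1-a+o(1)}$ for fixed $a\in(0,1)$, and $S_a=\varnothing$ for fixed $a>1$. Furthermore, $|W|\le ne^{-d/3}$ and*

$$\|(H-\bar H)_{W^c}\|\le C\sqrt d.\tag{4}$$

*Proof.* For $x\in\mathcal V_k$, the variable $\nu(x)$ is binomial with success probability $\Theta(1/n)$ and mean $\mu=(\pi_k/\alpha_k+o(1))d$. For integers $\mu<j\le L$,

$$\mathbb P(\nu(x)\ge j)=L^{O(1)}e^{-\mu}(e\mu/j)^j.$$

The upper bound is Chernoff's, and the lower bound comes from the single term $\mathbb P(\nu(x)=j)$.

Hence $\mathbb P(\nu(x)\ge a\Delta)=n^{-a+o(1)}$. The probability of at least $(1+\delta)wd+O(1)$ visits is at most $e^{-d/2+o(d)}$, with equality in a cluster attaining $w$. Such tail events for distinct states are negatively correlated [14], so the number that occur has variance at most its mean. The claims on cardinalities follow from the inequalities of Markov and Chebyshev.

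The same argument shows that more than $ne^{-d}$ states have column sum at least $(1+\delta)wd$. Thus $W$ contains both copies of every state in $\Gamma^c$, and (1) gives (4). ∎

**Lemma 2.** *Let $F$ be a fixed multigraph on the vertices of $G$, with $q$ edges and maximum degree $D$. For any event $\mathcal A$,*

$$\mathbb P(F\subseteq G,\ \mathcal A)\le\big(C(d+D)/n\big)^q\,\varpi,$$

*where $\varpi$ is the largest conditional probability of $\mathcal A$ given that the edges of $F$ are traversed at $q$ specified distinct times.*

*Proof.* List the edges as $x_i^+y_i^-$ and take a union bound over their times $t_i$. Call $i$ a start if $t_i-1$ is not among these times. With $q'$ starts, the value of $X_t$ is prescribed at $q+q'$ times, which has probability at most $(C/n)^{q+q'}$.

A start has at most $T$ possible times. Any other $t_i$ is determined by the edge traversed just before it. That edge is incident to $x_i^-$, so there are at most $D$ choices. The union bound is therefore at most $(TC^2/n^2+DC/n)^q\varpi$. ∎

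Under the conditioning in Lemma 2, the unprescribed $X_t$ remain independent. Suppose $D=O(1)$ and consider boundedly many distinct states. Each occurs at no more than $2D$ prescribed times. With $q_i=\lceil a_i\Delta\rceil-2D$, the conditional probability that the $i$th has at least $a_i\Delta$ visits for every $i$ is at most

$$\prod_i\binom{T+1}{q_i}(C/n)^{q_i}\le n^{-\sum_ia_i+o(1)}.\tag{5}$$

Paths in $G$ have no repeated vertices. A *lollipop* is a path together with one further edge from its last vertex to an earlier one. Set $m=L^{1-\beta/2}$.

**Lemma 3.** *Fix $0<a\le b<1$. Whp the following hold.*

*(i) No subgraph on at most five vertices has more edges than vertices.*

*(ii) Every connected subgraph on at most $L$ vertices contains at most $m$ vertices of $W$.*

*(iii) Every vertex has $O(1)$ neighbors in $S_a$.*

*(iv) Uniformly for $j\le J$, among objects with $j$ edges that start in $S_b$ there are at most*

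- *$n^{1-b+o(1)}d^j$ paths;*
- *$n^{1-a-b+o(1)}d^j$ paths ending in $S_a$, if $j\ge1$;*
- *$n^{-b+o(1)}d^j$ lollipops.*

*Proof.* (i) By Lemma 2, the expected number of subgraphs with $q\le5$ vertices and $q+1$ edges is $O(n^q(d/n)^{q+1})=o(1)$.

(ii) A violation gives a tree with $q\le L$ edges and $m'=\lceil m/2\rceil$ marked vertices of $W$ that belong to distinct states. There are at most $4^q(2n)^{q+1}2^{q+1}$ marked trees.

The total number of visits to the marked states at unprescribed times is a sum of independent indicators, with mean at most $(1+o(1))m'wd$. It must reach $(1+\delta)m'wd-2L$. Since $md\ge L^{1+\beta/2}$, Chernoff's bound gives probability at most $e^{-cmd}$. By Lemma 2, a violation has probability at most $nL(CL)^Le^{-cmd}=o(1)$.

(iii) Put $q=\lceil2/a\rceil$. The leaves of a star belong to distinct states. By Lemma 2 and (5), the expected number of stars with $q$ leaves in $S_a$ is at most $n^{1-qa+o(1)}=o(1)$.

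(iv) There are at most $2n^{j+1}$ possible paths and $2jn^j$ possible lollipops, all of maximum degree at most three. Lemma 2, (5) and (3) give the stated bounds in expectation.

One case needs care: a path from $S_b$ to $S_a$ may join the two copies of a single state. There are at most $2n^j$ such paths. They contribute $n^{-b+o(1)}d^j$, which is within the bound because $a<1$. Finally, apply Markov's inequality with a factor $L^2$ and a union bound over $j$. ∎

### 5.2 Bounding the singular values

Let $H^W$ be the adjacency matrix of the edges with an endpoint in $W$.

**Lemma 4.** *Fix $a>0$ and $\kappa\in(0,1)$. Whp,*

$$\max\big\{\|(H^W)_{S_a^c}\|,\ \|(H-\bar H)_{S_a^c}\|\big\}\le(1+o(1))\sqrt{a\Delta},\tag{6}$$

$$\sigma_{\lfloor n^\kappa\rfloor}^2=(1-\kappa+o(1))\Delta,\qquad \max\{\sigma_{s+1},\|H-\bar H\|\}\le(1+o(1))\sqrt\Delta.\tag{7}$$

*If $\beta\ge1/2$, then also $\sigma_K\ge cd$.*

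*Proof.* By Lemma 3(i), multiplicities are at most two, each vertex meets at most one double edge, and two vertices have at most two common neighbors. Hence $|(H^2)_{v,v}-\nu(v)|\le2$, and $(H^2)_{v,v'}\le8$ for $v\ne v'$.

By Lemma 3(ii), at most $m$ vertices of $W$ lie within distance two of any vertex. Bounding row sums gives, for every $A\subseteq W$,

$$\|(H^2)_A-\operatorname{diag}(\nu)_A\|\le8m+2=o(\Delta),\qquad \|H_A\|^2\le12m=o(\Delta).\tag{8}$$

Take $A=W\setminus S_a$. Then $\|H_{A,W^c}\|^2\le(a+o(1))\Delta$. The only nonzero blocks of $(H^W)_{S_a^c}$ are $H_A$, $H_{A,W^c}$ and its transpose, so the first bound in (6) follows. The second follows from the first and (4), because the part of $\bar H$ in the rows and columns of $W$ has norm at most $Cd\sqrt{|W|/n}=o(1)$.

For $a<1$, apply (8) to the plus vertices of $S_a$. The resulting Gram matrix of rows of $\hat N$ shows that $\sigma_{|S_a|/2}^2\ge(a-o(1))\Delta$. On the other hand, (6) and a perturbation of rank at most $|S_a|+K$ give $\sigma_{|S_a|+K+1}^2\le(a+o(1))\Delta$. Let $a$ approach $1-\kappa$ from either side and use Lemma 1. This proves the first part of (7).

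Letting $a$ decrease to one in (6) bounds $\|H-\bar H\|$. The remaining claims follow from Weyl's inequality and the comparison of $d$ with $\sqrt\Delta$ in Section 1.4. ∎

### 5.3 Proving that the surplus is small at most states

We prove Theorem 2(a). Choose $0<\theta<\min\{(1-\kappa)/2,\ \epsilon\beta/4\}$ and put

$$a=1-\kappa-\theta,\qquad j_0=\lfloor(a-\theta)\log_dn\rfloor.$$

Give an edge cost zero if it has an endpoint in $W$, and cost one otherwise. Let $B_j$ be the set of vertices reachable from $S_a$ at cost at most $j$.

A path of cost at most $j_0$ has at most $j_0+2m$ edges. Otherwise an initial segment with fewer than $L$ vertices would contain more than $2m$ edges of cost zero. It would then contain more than $m$ vertices of $W$, contrary to Lemma 3(ii). Lemma 3(iv), with $b=a$, now gives

$$|B_{j_0}|\le n^{1-a+o(1)}d^{\,j_0+2m}=n^{1-\theta+o(1)}.\tag{9}$$

Fix $s<i\le r$ and let $f=(u_i^+,u_i^-)/\sqrt2$. For $1\le j\le j_0$, put $\Lambda=B_j^c$.

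By (9), $\Lambda$ omits $o(n)$ vertices, so the nonzero eigenvalues of the block-constant matrix $\bar H_\Lambda$ have modulus $\Theta(d)$. Since $\Lambda\subseteq S_a^c$, Weyl's inequality and (6) show that every eigenvalue of $H_\Lambda$ has modulus either at most $(1+o(1))\sqrt{a\Delta}$ or $\omega(\sqrt\Delta)$. The second case occurs only for $\beta\ge1/2$. By (7), $\sigma_i^2$ lies between $(a+\theta-o(1))\Delta$ and $(1+o(1))\Delta$. Consequently,

$$\|(\sigma_i-H_\Lambda)^{-1}\|\le C/\sqrt\Delta.$$

An edge leaving $B_j$ has cost one. Both of its endpoints therefore lie outside $W$, and its inner endpoint lies in $Q=B_j\setminus(B_{j-1}\cup W)$. The eigenvalue equation becomes

$$(\sigma_i-H_\Lambda)f_\Lambda=H_{\Lambda,Q}f_Q.$$

By (4) and (9),

$$\|H_{\Lambda,Q}\|=\|H_{\Lambda\setminus W,Q}\|\le C\sqrt d+Cd\sqrt{|Q|/n}\le C\sqrt d.$$

It follows that $\|f_{B_j^c}\|^2\le(Cd/\Delta)\|f_{B_{j-1}^c}\|^2$, with $C$ independent of $i$ and $j$. Iterating and using (3),

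$$\|f_{B_{j_0}^c}\|^2\le n^{(a-\theta)(1-1/\beta)+o(1)}.$$

By orthonormality of the singular vectors,

$$\|\xi_r(x)\|^2=\sum_{s<i\le r}\sigma_i^2\big(u_i^+(x)^2+u_i^-(x)^2\big).\tag{10}$$

The sum of (10) over the states with both copies outside $B_{j_0}$ is thus at most

$$n^{\kappa+(1-\kappa-2\theta)(1-1/\beta)+o(1)}\le n^{1+\epsilon/2}(r/n)^{1/\beta}.$$

At most $n^{1-\epsilon/2}$ of these states violate the claimed bound. Together with (9), this proves Theorem 2(a). ∎

### 5.4 Proving that the surplus separates most states

We prove Theorem 2(b). Put

$$a=1-\kappa+\theta,\qquad b=a+\theta,\qquad b'=b+\theta.$$

By the hypothesis, we can choose $\theta>0$ so small that

$$b'<1,\qquad b'(1-\beta)<\min\{a,1/2\},\qquad 2\theta/\beta<\epsilon.\tag{11}$$

**Step 1: a core from the first half of the path.** Let $G'\subseteq G$ consist of the first $\lfloor T/2\rfloor$ transitions, and let $e'(A,B)$ count its edges between $A$ and $B$. Apply (1) to this half. After discarding $o(n/d)$ vertices, all sets $A,B$ on opposite sides satisfy

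$$c_1\frac dn|A||B|-C_1\sqrt{d|A||B|}\ \le\ e'(A,B)\ \le\ C_1\frac dn|A||B|+C_1\sqrt{d|A||B|}.\tag{12}$$

Now repeatedly delete a vertex with fewer than $c_1d/4$ edges of $G'$ to the remaining vertices. Call the final set $\mathcal C$.

Suppose that some side loses $\lceil16C_1^2n/(c_1^2d)\rceil$ vertices in this process. At the first such moment, let $A$ be these vertices and let $B$ be the vertices remaining on the other side. Then $|B|\ge n/2$ and $e'(A,B)<c_1d|A|/4$, which contradicts the lower bound in (12). So $\mathcal C$ omits only $O(n/d)$ vertices.

**Step 2: roots from the second half.** Let $\mathcal R_0\subseteq S_b$ consist of the $x^+\in\mathcal C$ such that $x$ is visited at least $b\Delta$ times after time $\lfloor T/2\rfloor$. Given $Z$, these visits are independent of $\mathcal C$. The argument of Lemma 1 gives $|\mathcal R_0|=n^{1-b+o(1)}$ whp.

Lemma 3(iv) involves $O(J)$ counts. By averaging, there is a set $\mathcal R$ containing at least half of $\mathcal R_0$ such that, for every $g\in\mathcal R$ and $j\le J$, the numbers of objects with $j$ edges starting at $g$ are at most

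$$n^{o(1)}d^j\ \text{(paths)},\quad n^{-a+o(1)}d^j\ \text{(paths to }S_a,\ j\ge1),\quad n^{-1+o(1)}d^j\ \text{(lollipops)}.\tag{13}$$

**Step 3: most states are close to a root.** Put $A_0=\mathcal R$, and let $A_{j+1}$ be the set of $G'$-neighbors of $A_j$ in $\mathcal C\setminus S_a$. The definition of $\mathcal C$ and Lemma 3(i),(iii) give $e'(A_j,A_{j+1})\ge c_1d|A_j|/5$. The upper bound in (12) then yields

$$|A_{j+1}|\ge c_2\min\{n,\ d|A_j|\}.$$

Let $j_1$ be the least positive even integer with $(c_2d)^{j_1-1}|\mathcal R|\ge n$. Then $d^{j_1}=n^{b+o(1)}$ and $|A_{j_1-1}|\ge c_2n$. By the lower bound in (12), only $O(n/d)$ plus vertices of $\mathcal C$ have no $G'$-neighbor in $A_{j_1-1}$. Therefore $A_{j_1}$ contains all but $O(n/d)$ plus vertices.

Put $j_2=\lfloor b'\log_dn\rfloor>j_1$. For $g\in\mathcal R$, delete $S_a\setminus\{g\}$ from $G$, and let $\mathcal T_g$ be a breadth-first search tree from $g$, stopped at depth $j_2$. Every vertex of $A_{j_1}$ has depth at most $j_1$ in some $\mathcal T_g$. By (13), $|\mathcal T_g|\le n^{b'+o(1)}$.

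**Step 4: a positive vector on each tree.** Fix $g\in\mathcal R$. Let $M$ be the adjacency matrix of $\mathcal T_g$ and let $\lambda=\|M\|$. Let $\psi_g$ be the Perron vector with $\psi_g(g)=1$. Extend $M$ and $\psi_g$ by zero outside the tree.

Recall that a forest of maximum degree $D$ has norm at most $2\sqrt D$. The root has at least $b\Delta-O(1)$ children by Lemma 3(i),(iii), and all degrees are at most $2\Delta$ by Lemma 1. Hence

$$(1-o(1))\sqrt{b\Delta}\le\lambda\le3\sqrt\Delta.$$

Split the edges of the forest $\mathcal T_g-g$ according to whether they meet $W$. By (6) and monotonicity of the norm for nonnegative matrices, this forest has norm at most

$$(1+o(1))\sqrt{a\Delta}+2\sqrt{(1+\delta)wd}\le\lambda-c\sqrt\Delta.$$

Let $v$ have parent $v'$, and let $M_v$ be the adjacency matrix of the subtree rooted at $v$. On that subtree, $\psi_g=\psi_g(v')(\lambda-M_v)^{-1}\mathbf 1_v$. The resolvent has norm at most $C/\sqrt\Delta$, and its Neumann series shows that its diagonal entries are at least $1/\lambda$. Thus, for $v$ at depth $j$,

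$$(3\sqrt\Delta)^{-j}\le\psi_g(v)\le(C/\sqrt\Delta)^j.\tag{14}$$

Applying the same formula to the at most $2\Delta$ children of $g$ gives $\|\psi_g\|\le C$.

**Step 5: the residual.** We claim that

$$\|(H-\lambda)\psi_g\|^2\le n^{b'-b'/\beta+o(1)}.\tag{15}$$

Call a tree vertex *exposed* if it meets an edge of $G$ that is not in the tree. We have $(H-\lambda)\psi_g=(H-M)\psi_g$ and $\|H-M\|\le2\Delta$. So the left side of (15) is at most $4\Delta^2\sum_{v\text{ exposed}}\psi_g(v)^2$.

Consider depth $j$ and write $d^j=n^z$, where $0\le z\le b'$. By (14) and (3), each vertex at this depth contributes at most $n^{-z/\beta+o(1)}$. There are three kinds of exposed vertex.

*Case 1: $j=j_2$.* There are at most $n^{b'+o(1)}$ such vertices. They contribute at most $n^{b'-b'/\beta+o(1)}$.

*Case 2: $j<j_2$ and the edge leads to $S_a\setminus\{g\}$.* By (13), there are at most $n^{z-a+o(1)}$ such vertices. This count is an integer, so it vanishes unless $z\ge a-o(1)$. Since $z-a-z/\beta$ decreases in $z$, the contribution is at most $n^{-a/\beta+o(1)}$.

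*Case 3: $j<j_2$ and the edge leads to another tree vertex.* That vertex has depth at most $j+1$. The edge and the two tree paths to the root form a lollipop with at most $2j+2$ edges. By (13), there are at most $n^{2z-1+o(1)}$ such vertices, and none unless $z\ge1/2-o(1)$. The exponent $2z-1-z/\beta$ is affine in $z$. Up to $o(1)$, it is therefore at most the larger of $-1/(2\beta)$ and $2b'-1-b'/\beta$.

The cases are exhaustive because the search is breadth-first. By (11), each exponent is at most $b'-b'/\beta+o(1)$. Summing over the depths proves (15).

**Step 6: passing to the singular vectors.** Let $P$ be the orthogonal projection onto the span of $(u_i^+,0)$ and $(0,u_i^-)$ for $s<i\le r$. It commutes with $H$. By Lemma 4, the eigenvalues of $H$ on $\ker P$ have modulus at most $\sqrt{a\Delta}$ or $\omega(\sqrt\Delta)$. They are thus at distance at least one from $\lambda$, and (15) gives

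$$\|\psi_g-P\psi_g\|^2\le n^{b'-b'/\beta+o(1)}.$$

Set $\tau=(3\sqrt\Delta)^{-j_1}$, so that $\tau^2=n^{-b/\beta+o(1)}$. Let $\mathcal F$ be the set of vertices at which $|\psi_g-P\psi_g|>\tau/3$ for some $g\in\mathcal R$. Then

$$|\mathcal F|\le9\tau^{-2}|\mathcal R|\,n^{b'-b'/\beta+o(1)}=n^{1-\theta(1/\beta-1)+o(1)}=o(n/d).$$

Take $x^+\in A_{j_1}\setminus\mathcal F$, and a tree $\mathcal T_g$ in which it has depth at most $j_1$. By (14), $(P\psi_g)(x^+)\ge2\tau/3$. If $y^+\notin\mathcal T_g\cup\mathcal F$, then $|(P\psi_g)(y^+)|\le\tau/3$. Since $\sigma_r\to\infty$, the Cauchy–Schwarz inequality gives

$$\|\xi_r(x)-\xi_r(y)\|\ge\sigma_r\|P(\mathbf 1_{x^+}-\mathbf 1_{y^+})\|\ge\frac{\sigma_r\tau}{3\|\psi_g\|}\ge\tau.$$

By (11), $\tau^2>n^{-\epsilon}(r/n)^{1/\beta}$.

Now consider a set of states as in Theorem 2(b). If it contains such an $x$, its plus copies lie in $\mathcal T_g\cup\mathcal F$, which has size $o(n/d)$. Otherwise its plus copies avoid $A_{j_1}\setminus\mathcal F$, and its size is $O(n/d)$. ∎

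### 5.5 The first $K$ singular vectors

**Lemma 5.** *Let $\beta\ge1/2$, and let $t=t_n>0$ satisfy $nt^2/d\to\infty$. Then all but $o_{\mathbb P}(d/t^2)$ states satisfy $\|\zeta_K(x)-\bar\zeta(x)\|\le t$.*

*Proof.* Put $Y=H-\bar H$. Let $\bar P$ project onto the range of $\bar H$, which consists of the vectors that are constant on each copy of each cluster. Let $\hat P$ project onto the span of $(u_i^+,0)$ and $(0,u_i^-)$ for $i\le K$.

For $x\in\mathcal V_k$, row $x^+$ of $Y\bar P$ has squared norm

$$\sum_l\frac1{|\mathcal V_l|}\Big(\sum_{y\in\mathcal V_l}(\hat N_{x,y}-N_{x,y})\Big)^2.$$

Given $Z$, the sum $\sum_{y\in\mathcal V_l}\hat N_{x,y}$ is binomial with parameters $T_{k,l}$ and $1/|\mathcal V_k|$. Its mean is $\sum_{y\in\mathcal V_l}N_{x,y}+o(1)$. The rows $x^-$ are analogous. So each row norm of $Y\bar P$ has second moment $O(d/n)$ and fourth moment $O(d^2/n^2)$. In particular, $\|Y\bar P\|_F=O_{\mathbb P}(\sqrt d)$.

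Let $f$ be a unit eigenvector of $\bar H$ with eigenvalue $\mu\ne0$. By (7),

$$\|(I-\hat P)f\|\le\frac{\|(H-\mu)f\|}{|\mu|-\sigma_{K+1}}=\frac{\|Yf\|}{\Theta(d)}=O_{\mathbb P}(d^{-1/2}).$$

Both projections have rank $2K$, so $\|\hat P-\bar P\|_F=O_{\mathbb P}(d^{-1/2})$. Now write

$$H\hat P-\bar H=Y\bar P+Y(\hat P-\bar P)+\bar H(\hat P-\bar P),$$

and count the rows of norm greater than $t/5$ in each term.

- The first term has $O_{\mathbb P}(d^2/(nt^4))=o_{\mathbb P}(d/t^2)$ such rows, by the fourth moment bound.
- The second has squared Frobenius norm $O_{\mathbb P}(\Delta/d)=o_{\mathbb P}(d)$, and hence $o_{\mathbb P}(d/t^2)$ such rows.
- The third has none whp, because its row norms are uniformly $O_{\mathbb P}(\sqrt{d/n})$.

Rows $x^+$ and $x^-$ of $H\hat P-\bar H$ together form $\zeta_K(x)-\bar\zeta(x)$. Since $3\sqrt2/5<1$, the lemma follows. ∎

### 5.6 Proving Theorem 1 and Corollary 1

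Apply Theorem 2(a) with $\kappa=1-\beta-\epsilon$. By (10), the norm of the surplus is nondecreasing in $r$. So, outside a single set of at most $n^{1-c}$ states,

$$\|\xi_r(x)\|\le n^{-1/2}=o(h)\qquad\text{for all }s\le r\le n^{1-\beta-\epsilon}.\tag{16}$$

**Part (a).** Combine (16) with Lemma 5 for $t=h/4$, and use $d/h^2\le\rho$. Apart from a set of $q=o_{\mathbb P}(\rho)$ outliers that does not depend on $r$, every state satisfies $\|\zeta_r(x)-\bar\zeta(x)\|\le h/2$.

Let $\mathcal G_k$ be $\mathcal V_k$ without its outliers. Let $\gamma=\Theta(d/\sqrt n)$ be the least distance between distinct values of $\bar\zeta$. The neighborhood of a state in $\mathcal G_k$ contains $\mathcal G_k$. Since $h=o(\gamma)$, no neighborhood meets two of these sets.

We show by induction that each of the first $K$ rounds takes all but at most $q$ states of a previously untouched $\mathcal G_k$. The selected set is at least as large as every untouched $\mathcal G_k$, so its size is linear in $n$ and exceeds $\rho$. If it met no untouched $\mathcal G_k$, it would have at most $2q$ elements. Hence it meets exactly one. As it contains at most $q$ outliers, it misses at most $q$ states of that $\mathcal G_k$.

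After $K$ rounds at most $(K+1)q<\rho$ states remain. Thus $\hat K^{\rm post}=K$.

Each selected center is within $3h/2$ of the value of $\bar\zeta$ on the cluster that it captured. A state with $\|\zeta_r(x)-\bar\zeta(x)\|\le\gamma/5$ therefore lies in the neighborhood of no wrong center, and is nearest to the correct one. By (16) and Lemma 5 with $t=\gamma/10$, all but $o_{\mathbb P}(n/d)$ states have this property for every $r$ in the range. This proves (a).

**Part (b).** Let $\kappa=1-\beta+\epsilon$ and $r_0=\lfloor n^\kappa\rfloor$. Then $(1-\kappa)(1-\beta)<\beta(1-\beta)\le1/4$, so Theorem 2(b) applies. Moreover,

$$n^{-\epsilon}(r_0/n)^{1/\beta}=n^{-1+\epsilon(1/\beta-1)+o(1)}>4h^2.$$

For $r\ge r_0$, orthogonality gives $\|\zeta_r(x)-\zeta_r(y)\|\ge\|\xi_{r_0}(x)-\xi_{r_0}(y)\|$. A neighborhood has diameter at most $2h$. So the largest neighborhood, over all centers and all $r\ge r_0$, has size $O_{\mathbb P}(n/d)=o_{\mathbb P}(\rho)$. The algorithm stops in its first round.

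**Part (c).** Here $s=0$ and $\zeta_r=\xi_r$. By (16), some neighborhood contains all but $n^{1-c}<\rho$ states. The first round succeeds and the second does not. ∎

**Proof of Corollary 1.** By Lemma 4, $\hat K^{\rm pre}\ge K$, with equality if $a>1$. By (7), $\hat K^{\rm pre}=n^{1-a+o(1)}$ if $a\le1$. Apply Theorem 1(a) when $a>\beta$ and Theorem 1(b) when $a<\beta$. ∎

## 6 Conclusion

For fixed positive $p$ of full rank, tuning (2) and $1/2\le\beta<1$, the conclusion of [1, Theorem 1] needs neither trimming nor an accurate rank. It holds for every rank from $K$ to $n^{1-\beta-\epsilon}$, and the exponent $1-\beta$ cannot be increased. For $\beta<1/2$, the untrimmed algorithm fails on both sides of this exponent.

Three cases are not settled here: ranks $r=n^{1-\beta+o(1)}$, paths with $\beta\ge1$, and large ranks for the matrix trimmed as in [1]. The last two need a different argument, because the hubs used in our proofs are then absent.

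## References

[1] T. N. Cronk. *Estimating the number of clusters in a block Markov chain*. Bachelor thesis, Eindhoven University of Technology, 2023.

[2] T. van Vuren, T. Cronk and J. Sanders. "Estimating the number of clusters of a Block Markov Chain". arXiv:2407.18287.

[3] J. Sanders, A. Proutière and S.-Y. Yun. "Clustering in Block Markov Chains". *Annals of Statistics* 48 (2020), pp. 3488–3512.

[4] J. Sanders and A. Senen-Cerda. "Spectral norm bounds for block Markov chain random matrices". *Stochastic Processes and their Applications* 158 (2023), pp. 134–169. arXiv:2111.06201.

[5] S.-Y. Yun and A. Proutière. "Optimal cluster recovery in the labeled stochastic block model". *NIPS*, 2016.

[6] D. E. Fishkind, D. L. Sussman, M. Tang, J. T. Vogelstein and C. E. Priebe. "Consistent adjacency-spectral partitioning for the stochastic block model when the model parameters are unknown". *SIAM Journal on Matrix Analysis and Applications* 34 (2013).

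[7] R. Taing and K. Levin. "On the effect of misspecifying the embedding dimension in low-rank network models". *ICML*, 2026. arXiv:2601.06014.

[8] M. Krivelevich and B. Sudakov. "The largest eigenvalue of sparse random graphs". *Combinatorics, Probability and Computing* 12 (2003).

[9] F. Benaych-Georges, C. Bordenave and A. Knowles. "Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs". *Annals of Probability* 47 (2019).

[10] J. Alt, R. Ducatez and A. Knowles. "Delocalization transition for critical Erdős–Rényi graphs". arXiv:2005.14180.

[11] J. Alt, R. Ducatez and A. Knowles. "Localized phase for the Erdős–Rényi graph". arXiv:2305.16294.

[12] J. M. Combes and L. Thomas. "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators". *Communications in Mathematical Physics* 34 (1973).

[13] N. Alon and N. Kahale. "A spectral technique for coloring random 3-colorable graphs". *SIAM Journal on Computing* 26 (1997).

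[14] D. Dubhashi and D. Ranjan. "Balls and bins: a study in negative dependence". *Random Structures & Algorithms* 13 (1998).
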